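# Online MDP with Unknown Transition Prototypes: A Polynomial-Time Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an episodic Markov Decision Process (MDP) whose transition kernel is, in each episode, one of $K$ prototypes. The prototypes are unknown, an adaptive adversary selects among them, and the selection is never revealed. Without any separation or identifiability assumption, we give an algorithm that runs in polynomial time for every fixed $K$. Its regret against the best history-dependent policy in hindsight is $(K|\mathcal S||\mathcal A|\ln T)^{O(K)}T^{2/3}$.

When the prototype is drawn at random, the model is a latent MDP. The method then finds an $\epsilon$-optimal policy in time $(K|\mathcal S||\mathcal A|/\epsilon)^{O(K)}$, using a number of episodes that scales as $\tilde O(\epsilon^{-2})$. To our knowledge, this is the first polynomial-time algorithm for general latent MDPs, even with two components. An exponent linear in $K$ is unavoidable. The same tools learn arbitrary mixtures of $K$ Markov chains in total variation.

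## 1 Introduction

Planning in an MDP requires a transition kernel, and in many applications no single kernel is adequate. A screening program serves patients whose disease progresses in a few different ways. A patient's type is not observed, the dynamics of each type are not known in advance, and the mix of types changes over time.

Sun, Qi, and Shen (2024) model such uncertainty with finitely many *transition prototypes* and obtain sublinear regret with robust policies. They assume that the prototypes are known, that the true kernel never changes, and that a wrong prototype can be detected at any state-action pair of its layer. They leave open the design of efficient robust learning algorithms without structural information.

In this work, we remove all three assumptions and keep only a bound $K$ on the number of kernels that nature uses. This creates two difficulties. First, the prototypes may be impossible to identify, because different prototype sets can generate the same data under every policy. Second, the problem is partially observed, and the known general method requires optimization over a nonconvex likelihood confidence set (Kwon et al. 2024).

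Our algorithm never estimates the prototypes. It keeps a small library of policies for moving between pairs of states and tests local linear relations among them. A relation may hold for the observed mixture and fail for individual prototypes. We show that the product of any $K+2$ consecutive errors of this kind is small under every prototype that occurs often enough to matter. Polynomially many local tests therefore certify the values of all history-dependent policies.

Our contributions are the following.

1. For adversarially selected prototypes, we give an algorithm with $\tilde O(T^{2/3})$ regret. Its running time and regret are polynomial in the size of the MDP for fixed $K$ (Theorem 1).
2. We show that latent MDPs with a fixed number of components can be learned in polynomial time, with no further assumption (Theorem 2).
3. We learn mixtures of $K$ Markov chains in time $(K|\mathcal S|/\epsilon)^{O(K)}$ (Theorem 3). For the special case of product distributions, the best exponent we know of is $O(K^2)$, attained by a proper learner.

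## 2 Related Work

Steimle, Kaufman, and Denton (2021) and Buchholz and Scheftelowitsch (2019) study planning with several known models. Sun, Qi, and Shen (2024) study online identification of one model from a known list. In our problem the list is unknown and the active model changes.

Kwon et al. (2021a) show that learning a latent MDP can require $|\mathcal A|^{\Omega(K)}$ episodes, even when the number of states depends only on $K$. Positive results are known under separation (Chen et al. 2024), and for two reward models that share a kernel (Kwon et al. 2021b). The closest work is Kwon et al. (2024), who prove polynomial sample complexity for fixed $K$ without separation. The idea of exploring with concatenations of $O(K)$ policies is theirs. Their algorithm assumes independent draws of the component and is not known to be computationally efficient.

With a fixed kernel and adversarial rewards, the minimax regret is now known up to logarithmic factors and lower-order terms (Li and Tsuchiya 2026; Zhang 2026). With unrestricted adversarial kernels, competing with the best policy in hindsight is computationally and statistically hard (Abbasi-Yadkori et al. 2013; Tian et al. 2021; Liu, Wang, and Jin 2022). Appel and Kosoy (2025) and Liu et al. (2026) obtain $\sqrt T$ regret against the robust value of a rectangular ambiguity set. Their bounds have no exponential dependence on the number of kernels, but their benchmark is weaker than ours.

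Mixtures of product distributions can be learned with exponent $O(K^3)$ (Feldman, O'Donnell, and Servedio 2008) and $O(K^2)$ (Chen and Moitra 2019). Liu and Moitra (2025) learn low-rank sequence models from conditional queries, which are unavailable here.

We borrow several techniques. Our tests follow the observation tables of Angluin (1987), and our planner prunes value vectors in the manner of Smallwood and Sondik (1973). We also use barycentric spanners (Awerbuch and Kleinberg 2008), fixed-share updates (Herbster and Warmuth 1998), truncation of rarely reached states (as in Golowich, Moitra, and Rohatgi 2022), and state merging (Ron, Singer, and Tishby 1998).

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

**Loop-Free MDP.** The finite state space $\mathcal S$ is divided into layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_L=\{s_L\}$, and each transition advances one layer. The action set $\mathcal A$ is finite and the reward $r(s,a)\in[0,1]$ is known. Unknown, prototype-dependent rewards from a finite alphabet are covered by recording them in the next state and adding one layer.

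A policy may be randomized and may depend on the history of the current episode. Its expected total reward under kernel $P$ is $R(\pi,P)$.

**Transition Prototypes.** There are $K$ arbitrary kernels $P^1,\dots,P^K$, and the learner knows only their number. In episode $t$, nature chooses an index $k_t$, possibly depending on all earlier episodes. The learner runs a policy $\pi_t$ in $P^{k_t}$, using fresh private randomness, and observes only the trajectory. The regret is
$$Reg=\max_\pi\sum_{t=1}^TR(\pi,P^{k_t})-\sum_{t=1}^TR(\pi_t,P^{k_t}).$$
The benchmark is at least $T\max_\pi\min_kR(\pi,P^k)$, so low regret also secures the robust value of the prototype set. A *latent MDP* is the case in which the $k_t$ are independent draws from an unknown distribution.

### 3.2 Preliminaries

**Binary form.** The learner appends a simulated bit to the state. It sets $\beta_0=0$, and sets $\beta_{l+1}=1$ with probability $(l\beta_l+r(s_l,a_l))/(l+1)$. By induction, $l\,\mathbb E\beta_l$ is the expected reward of the first $l$ steps, even if the policy uses the bits. Hence $R(\pi,P^k)=L\Pr(\beta_L=1)$.

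Replace each choice of action by a binary tree of *choice nodes*, and each transition by a binary tree of *chance nodes*. The result is a known acyclic graph with $n\le4|\mathcal S|^2|\mathcal A|$ nodes, root $o$, and goal sink $g=(s_L,1)$. Each non-sink $u$ has two edges $e_0,e_1$, leading to $u_0,u_1$. At a chance node, $P^k(e)$ is the conditional probability of edge $e$ under prototype $k$, with an arbitrary distribution where this is undefined. At a choice node, set $P^k(e)=1$.

**Probes.** We work with formal linear combinations of paths, multiplied by concatenation. Extend $P^k$ to paths by taking products and to combinations by linearity, so that
$$P^k(xz)=P^k(x)P^k(z).$$
Write $\mathbf P(x)=(P^k(x))_{k\le K}$, and let $1_v$ be the trivial path at $v$.

A *$(u,v)$-probe* is a combination of paths from $u$ to $v$, with coefficients in $[0,1]$, in which any two paths first separate at a chance node. A single policy can thus follow all its paths, and $P^k(x)\in[0,1]$. Products of probes are probes.

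The probes we execute have coefficients in $\{0,1\}$. Such a probe *succeeds* if the trajectory follows one of its paths, which happens with probability $P^k(x)$. Outside these paths the learner acts arbitrarily. The paths on which a deterministic policy reaches $g$ form a probe, so the benchmark equals $L\max_x\sum_tP^{k_t}(x)$ over $(o,g)$-probes.

For $u\ne v$, every nonzero $(u,v)$-probe is a *backup*
$$x=e_0x_0+e_1x_1,$$
where $x_i$ is a $(u_i,v)$-probe and, at a choice node, at least one $x_i$ is zero. We store probes as decision diagrams built from backups.

**Enlarged hulls.** The *cost* of a given linear combination is the sum of the absolute values of its coefficients. For $\rho\ge1$, let $\operatorname{hull}_\rho X$ consist of the combinations of $X$ with coefficient sum one and cost at most $\rho$. Separating positive and negative coefficients gives
$$\operatorname{hull}_\rho X=\tfrac{\rho+1}2\operatorname{conv}X-\tfrac{\rho-1}2\operatorname{conv}X.\tag{1}$$

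**Lemma 1.** *Let $\rho>1$ and $0<\xi\le1$. Suppose $v_1,\dots,v_M\in[0,1]^K$, and each $v_j$ with $j\ge2$ is at $\ell_\infty$ distance more than $\xi$ from $\operatorname{hull}_\rho\{v_1,\dots,v_{j-1}\}$. Then*
$$M\le1+2K\Big(\frac{\rho+1}{\rho-1}\Big)^K\ln\frac{2\rho}\xi .$$

All proofs are in the appendices.

## 4 The PLA Algorithm

This section describes Probe-Library Auditing (PLA). For an accuracy $\xi\in(0,1]$ and a planning tolerance $\alpha\in(0,1]$, define
$$q=K+2,\qquad m=\lceil2+6K\ln(6K/\xi)\rceil,\qquad N_\alpha=\lceil2+2K(3n/\alpha)^K\ln(4/\xi)\rceil,$$
$$C=27K,\qquad D=12nm,\qquad G=(CD)^q,$$
$$E=n^2(m+2N_1^2)(3nm)^{4q},\qquad F=n^2(m+N_1).$$
The numbers $G$, $E$ and $F$ are all $(nK\ln(3/\xi))^{O(K)}$.

**Libraries and experiments.** For each pair $(u,v)$, we keep two sets of probes: a small *library* $\Psi(u,v)$ and a larger *net* $\mathcal N(u,v)$. Both start as $\{0\}$, or as $\{0,1_v\}$ if $u=v$. An *atom* is a library probe, possibly preceded by one edge. A *$j$-chain* is a product of at most $j$ atoms.

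The data describe a mixture $f=\sum_kw_kP^k$, where $w\ge0$ and $\sum_kw_k\le1$. For a combination $x$ of paths from $u$ to $v$, let
$$\|x\|_j=\max_{a,b}|f(axb)|,$$
where $a$ ranges over $j$-chains from $o$ to $u$, and $b$ over $j$-chains starting at $v$. The *signature* of $x$ is the list of the numbers $f(axb)$ for $j=2q$.

The *experiments* are these products $axb$, where $x$ is a library probe, a net probe, or a backup of net probes. Every $q$-chain starting at $o$ is an experiment. We write $\hat f$ for our estimates of $f$ on the experiments.

**Auditing.** Given signatures estimated to accuracy $\xi'$, a probe *passes the $\rho$-test against $X$* if its estimated signature is within $(\rho+2)\xi'$, in $\ell_\infty$, of $\operatorname{hull}_\rho$ of the estimated signatures of $X$. This is a linear program, and it returns the coefficients of an approximation.

An *audit* performs the following tests for all $u\neq v$, with $\xi'=\xi$:

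- each backup of net probes against $\mathcal N(u,v)$, with $\rho=1+1/n$;
- each probe of $\mathcal N(u,v)$ against $\Psi(u,v)$, with $\rho=2K+1$.

If a test fails, the audit fails, and one failing probe is added to the set it was tested against.

**Lemma 2.** *Suppose every audit uses $\xi$-accurate estimates of some mixture, which may differ between audits. Then libraries have at most $m$ elements, nets have at most $N_1$, there are at most $E$ experiments, and at most $F$ audits fail. In a passed audit, each tested probe is within $9K\xi$ of its returned approximation in $\|\cdot\|_{2q}$.*

An audit examines only the mixture, and only polynomially many policies. Our main structural result shows that it certifies every policy under each prototype separately.

**Proposition 1.** *Suppose an audit passes with $\xi$-accurate estimates. From any $(o,v)$-probe $x$, one can compute a combination $y(x)$ of $q$-chains from $o$ to $v$, of cost at most $G$, such that*
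$$w_k\,\big|P^k(x)-P^k(y(x))\big|\le G^4\xi\qquad\text{for every }k.$$

In particular, $\hat f(y(x))$ estimates $f(x)$ within $KG^4\xi+G\xi\le G^5\xi$, without further episodes.

**Planning.** The planner takes $\alpha$ and a list of passed audits. It builds sets $\mathcal M(u)$ of $(u,g)$-probes in reverse topological order, with $\mathcal M(g)=\{0,1_g\}$. Every other set starts as $\{0\}$. The planner examines each backup of $\mathcal M(u_0)$ and $\mathcal M(u_1)$ in turn, and adds it to $\mathcal M(u)$ if it fails the $(1+\alpha/n)$-test against that set.

In these tests, the signature of $x$ lists $f(ax)$ for every given audit and every $q$-chain $a$ from $o$ to $u$. Proposition 1 supplies the estimates, with $\xi'=G^5\xi$.

**Algorithm 1: Probe-Library Auditing (PLA)**

Set $\xi=T^{-1/3}$, $\iota=\ln(8T(E+N_\xi)/\delta)$, $\gamma=4E\iota\xi$ and $\eta=\xi^2/G$. Start with $\hat f=0$, and let $p$ be the point mass on the zero probe. For $t=1,\dots,T$:

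1. Audit using $\hat f$. On failure, begin a new *epoch*: reset $\hat f=0$ and audit again, which passes trivially. Let $y_t$ be the map of Proposition 1.
2. Run the planner with $\alpha=\xi$ on the passed audits of the current epoch. Set $\Pi_t=\mathcal M(o)$ and $p_t=(1-1/T)p+\operatorname{Unif}(\Pi_t)/T$.
3. Select at most one experiment, each with probability $\gamma/E$, and run it. If none is selected, run a probe drawn from $p_t$.
4. For each experiment $a$, set $h_t(a)=(E/\gamma)\mathbf 1\{a\text{ was selected and succeeded}\}$. Extend $h_t$ linearly to combinations of experiments.
5. Update $\hat f\leftarrow\hat f+h_t/T$ and $p(x)\propto p_t(x)\exp(\eta\,h_t(y_t(x)))$.

If $\gamma>1$, or if a set would exceed its size bound ($m$, $N_1$ or $N_\xi$), the algorithm acts arbitrarily from then on.

## 5 Theoretical Results

We first bound the regret against an adversary, and then give a finite-sample guarantee for latent MDPs.

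### 5.1 Analysis of Regret

The argument has three steps. We write any probe as a library combination plus local errors (Lemma 3). We show that long products of local errors are small (Lemma 4), which leads to Proposition 1. We then show that the planner's output approximates every policy (Lemma 5). All audits in these lemmas are passed and $\xi$-accurate.

Call $d$ a *defect* if it is a combination of atoms with common endpoints, has cost at most $C$, and satisfies $\|d\|_{2q-1}\le4C\xi$.

**Lemma 3.** *Every $(u,v)$-probe has a computable decomposition*
$$x=\hat x+\sum_ic_i\,x_id_i,\qquad\sum_i|c_i|\le D,$$
*with at most $D$ terms in the sum. Here $\hat x$ is a combination of $\Psi(u,v)$ of cost at most $C$, each $d_i$ is a defect, and each $x_i$ is a nonzero probe supported on proper initial segments of paths of $x$.*

A defect can be large under individual prototypes, with cancellation in the mixture. The next lemma limits how often this can happen along a trajectory.

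**Lemma 4.** *Let $a$ be a $q$-chain starting at $o$, and let $d_1,\dots,d_q$ be defects such that $ad_1\cdots d_q$ is defined. Then*
$$\sum_kw_kP^k(a)\prod_{i=1}^q|P^k(d_i)|\le4KC^q\xi .$$

We may therefore apply Lemma 3 only $q$ times and discard the remainder. This is why errors are amplified exponentially in $K$ but only polynomially in the horizon.

**Lemma 5.** *The planner's sets have at most $N_\alpha$ elements. For every $(u,g)$-probe $x$, there is $z\in\operatorname{conv}\mathcal M(u)$ such that*
$$|f(ax)-f(az)|\le\alpha f(a)+G^7\xi$$
*for all $(o,u)$-probes $a$ and the mixtures $f$ of all the given audits.*

These results yield the regret bound.

**Theorem 1.** *Let $T\ge3$ and $0<\delta\le1/3$. For any $K$ prototypes and any adaptive choice among them, PLA runs in time $(K|\mathcal S||\mathcal A|T)^{O(K)}$. With probability at least $1-\delta$,*
$$Reg\le(K|\mathcal S||\mathcal A|\ln T)^{O(K)}\;T^{2/3}\ln(1/\delta).$$

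The rate $T^{2/3}$ is the one that explore-then-commit obtains from Kwon et al. (2024). Theorem 1 attains it in polynomial time and against an adaptive adversary. When the kernel is fixed, as in Sun, Qi, and Shen (2024), specialized $\sqrt T$ bounds remain better.

### 5.2 Finite-Sample Guarantee

When the mixture is fixed, it suffices to repeat audits until one passes and then plan once.

**Theorem 2 (Latent MDPs).** *Let $0<\epsilon,\delta\le1/3$. In any latent MDP with $K$ components, one can find, with probability at least $1-\delta$, a policy within $\epsilon$ of the best history-dependent policy. The number of episodes is at most*
$$\big(K|\mathcal S||\mathcal A|\ln(1/\epsilon)\big)^{O(K)}\,\frac{\ln(1/\delta)}{\epsilon^2},$$
*and the running time is $(K|\mathcal S||\mathcal A|/\epsilon)^{O(K)}\operatorname{poly}(\ln(1/\delta))$.*

By the lower bound of Kwon et al. (2021a), the exponent $O(K)$ is optimal up to a constant factor, for both episodes and time.

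## 6 Extension to Uncontrolled Models: Learning Mixtures of Markov Chains

With one action, a latent MDP is a mixture of time-inhomogeneous Markov chains. In this case we can learn the whole trajectory distribution.

**Theorem 3.** *Let $0<\epsilon,\delta\le1/3$. Given independent trajectories from any mixture of $K$ Markov chains on $\mathcal S$, one can construct a probabilistic automaton whose output law is within $\epsilon$ of the mixture in total variation, with probability at least $1-\delta$. The time and sample size are $(K|\mathcal S|/\epsilon)^{O(K)}\operatorname{poly}(\ln(1/\delta))$.*

Product distributions on $\{0,1\}^d$ are the case of two states per layer, and the bound becomes $(Kd/\epsilon)^{O(K)}$. The algorithm of Chen and Moitra (2019) has exponent $O(K^2)$. It outputs a mixture of products, whereas ours outputs an automaton.

## 7 Conclusion

A bound on the number of transition prototypes is enough for polynomial-time online learning. The prototypes need not be known, separated, identifiable, or drawn from a fixed distribution. Our results are theoretical: the constants in the exponents are large, and we report no experiments. The sharp constant in the exponent remains open, as does $\sqrt T$ regret with polynomial dependence on the size of the MDP.

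## References

Abbasi-Yadkori, Y.; Bartlett, P.; Kanade, V.; Seldin, Y.; and Szepesvári, C. 2013. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*.

Angluin, D. 1987. Learning regular sets from queries and counterexamples. *Information and Computation*.

Appel, A.; and Kosoy, V. 2025. Regret bounds for robust online decision making. arXiv:2504.06820.

Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.

Buchholz, P.; and Scheftelowitsch, D. 2019. Computation of weighted sums of rewards for concurrent MDPs. *Mathematical Methods of Operations Research*.

Chen, F.; Daskalakis, C.; Golowich, N.; and Rakhlin, A. 2024. Near-optimal learning and planning in separated latent MDPs. *COLT*.

Chen, S.; and Moitra, A. 2019. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*.

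Feldman, J.; O'Donnell, R.; and Servedio, R. 2008. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*.

Freedman, D. 1975. On tail probabilities for martingales. *Annals of Probability*.

Golowich, N.; Moitra, A.; and Rohatgi, D. 2022. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.

Herbster, M.; and Warmuth, M. 1998. Tracking the best expert. *Machine Learning*.

Kwon, J.; Efroni, Y.; Caramanis, C.; and Mannor, S. 2021a. RL for latent MDPs: regret guarantees and a lower bound. *NeurIPS*.

Kwon, J.; Efroni, Y.; Caramanis, C.; and Mannor, S. 2021b. Reinforcement learning in reward-mixing MDPs. *NeurIPS*.

Kwon, J.; Mannor, S.; Caramanis, C.; and Efroni, Y. 2024. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. *NeurIPS*.

Li, M.; and Tsuchiya, T. 2026. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.

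Liu, A.; and Moitra, A. 2025. Model stealing for any low-rank language model. *STOC*.

Liu, J.; Luo, H.; Ratliff, L. J.; and Zhang, Z. 2026. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

Liu, Q.; Wang, Y.; and Jin, C. 2022. Learning Markov games with adversarial opponents: efficient algorithms and fundamental limits. *ICML*.

Ron, D.; Singer, Y.; and Tishby, N. 1998. On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences*.

Smallwood, R.; and Sondik, E. 1973. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*.

Steimle, L.; Kaufman, D.; and Denton, B. 2021. Multi-model Markov decision processes. *IISE Transactions*.

Sun, S.; Qi, M.; and Shen, Z.-J. M. 2024. Online MDP with transition prototypes: a robust adaptive approach. arXiv:2412.14075.

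Tian, Y.; Wang, Y.; Yu, T.; and Sra, S. 2021. Online learning in unknown Markov games. *ICML*.

Zhang, M. 2026. B$^2$OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.

## Appendix A: Additional Analysis of Algorithm 1

The next two constructions are used for both the nets and the planner's sets.

**Backward substitution.** Fix $v$ and $1<\rho\le1+1/n$. Let $X(u)\ni0$ be sets of $(u,v)$-probes, with $1_v\in X(v)$. Suppose each backup of $X(u_0)$ and $X(u_1)$, for $u\ne v$, has a given approximation in $\operatorname{hull}_\rho X(u)$ with error at most $\Delta$ in some seminorm.

Let $\ell(u)<n$ be the length of the longest path from $u$. We assign to every $(u,v)$-probe $x$ an element $\bar x\in\operatorname{hull}_{\rho^{\ell(u)}}X(u)$. If $x=0$ or $u=v$, set $\bar x=x$.

Otherwise write $x=e_0x_0+e_1x_1$ and let $\sigma=\rho^{\ell(u)-1}$. By induction and (1),
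$$\bar x_i=\tfrac{\sigma+1}2z_i-\tfrac{\sigma-1}2z_i',\qquad z_i,z_i'\in\operatorname{conv}X(u_i),$$
where we take $z_i=z_i'=0$ if $x_i=0$. Any coupling of the distributions defining $z_0$ and $z_1$ expresses $e_0z_0+e_1z_1$ as a convex combination of backups. The same holds for $e_0z_0'+e_1z_1'$. Thus $e_0\bar x_0+e_1\bar x_1$ lies in $\operatorname{hull}_\sigma$ of the backups.

Define $\bar x$ by replacing each backup with its approximation. Its coefficients sum to one, its cost is at most $\sigma\rho\le\rho^n<3$, and
$$\|e_0\bar x_0+e_1\bar x_1-\bar x\|\le3\Delta.\tag{2}$$

**Unrolling.** Let $x\mapsto\tilde x$ map $(u,v)$-probes to combinations of paths from $u$ to $v$, fixing zero and all $(v,v)$-probes. For the other probes, put $d_x=e_0\tilde x_0+e_1\tilde x_1-\tilde x$. Then
$$x-\tilde x=d_x+e_0(x_0-\tilde x_0)+e_1(x_1-\tilde x_1),$$
and iteration gives
$$x-\tilde x=\sum_\tau\tau\,d_{x|\tau}.$$
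Here $\tau$ ranges over the proper initial segments of paths of $x$, including the trivial one, and $x|\tau$ is the continuation of $x$ after $\tau$.

We group this sum using a result of Awerbuch and Kleinberg (2008): from finitely many vectors, one can select in polynomial time a basis of their span in which all of them have coordinates in $[-2,2]$.

Suppose that, for each endpoint of $\tau$, the terms $d_{x|\tau}$ are combinations of a common list of at most $3m$ probes. Select such a basis among their coefficient vectors, and write $d_{x|\tau}=\sum_jc_j(\tau)d_j$. Splitting by sign gives $\sum_\tau c_j(\tau)\tau=2x_j^+-2x_j^-$, where $x_j^\pm$ are probes. Summing over the at most $n$ endpoints and dropping zero terms,
$$x-\tilde x=\sum_ic_i\,x_id_i,\qquad c_i=\pm2,\qquad\sum_i|c_i|\le12nm=D.\tag{3}$$
Each $d_i$ is one of the $d_{x|\tau}$, and each $x_i$ is supported on proper initial segments of paths of $x$.

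Without a common list, we can select the basis among the vectors $\mathbf P(d_{x|\tau})\in\mathbb R^K$. Since $K\le3m$, (3) then holds after applying $\mathbf P$ to both sides. This second version is used only in the analysis.

**Computational complexity.** Substitution processes each node of a decision diagram once. A diagram for $x_i$ in (3) is obtained by truncating that of $x$, so it is no larger. The map $y$ constructed below uses at most $D^q$ applications of Lemma 3. Its running time is therefore polynomial in $G$, $E$ and the diagram size.

With quantile couplings, bit lengths grow additively along a diagram and by a factor $\operatorname{poly}(m)$ in each of the $q$ rounds. The same bound thus holds for bit complexity.

An audit solves polynomially many linear programs of size polynomial in $E$. The planner performs at most $nN_\alpha^2$ tests, and $p_t$ has support of size at most $1+TN_\xi$. This gives the running times in Theorems 1 and 2.

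## Appendix B: Additional Proofs

### Proof of Lemma 1

Let $B_j=\operatorname{conv}\{v_1,\dots,v_j\}+[-\xi/\rho,\xi/\rho]^K$. By (1) and the hypothesis, $v_j\notin\operatorname{hull}_\rho B_{j-1}$.

Set $\theta=(\rho-1)/(\rho+1)$. The set $(1-\theta)v_j+\theta B_{j-1}$ is contained in $B_j$. It is disjoint from $B_{j-1}$, because a common point would give $v_j=\frac{\rho+1}2b'-\frac{\rho-1}2b$ with $b,b'\in B_{j-1}$. Hence
$$\operatorname{vol}B_j\ge(1+\theta^K)\operatorname{vol}B_{j-1}.$$
On the other hand, $\operatorname{vol}B_M/\operatorname{vol}B_1\le(1+\rho/(2\xi))^K\le(2\rho/\xi)^K$. Take logarithms and use $\ln(1+\theta^K)\ge\theta^K/2$. ∎

### Proof of Lemma 2

Consider a $\rho$-test with accuracy $\xi'$. For $z\in\operatorname{hull}_\rho X$, the signature of $x-z$ is estimated within $(\rho+1)\xi'$. Every signature coordinate has the form $\langle\lambda,\mathbf P(\cdot)\rangle$ with $\|\lambda\|_1\le1$. Therefore:

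- **(a)** If $x$ passes, its true signature is within $(2\rho+3)\xi'$ of that of the returned approximation.
- **(b)** If $x$ fails, $\mathbf P(x)$ is at $\ell_\infty$ distance more than $\xi'$ from $\operatorname{hull}_\rho\mathbf P(X)$.

Statement (a) gives the bound $9K\xi$. The conclusion of (b) involves neither the mixture nor the chains, so Lemma 1 applies to all additions ever made to a set. For libraries, $((\rho+1)/(\rho-1))^K=(1+1/K)^K<3$. For nets, this factor is $(2n+1)^K$. This gives the bounds $m$, $N_1$ and $F$.

At most $3nm$ atoms start at any node. Padding with trivial atoms shows that at most $(3nm)^{2q}$ of the $2q$-chains start there. Each pair $(u,v)$ contributes at most $m+N_1+N_1^2$ probes, which gives the bound $E$. ∎

### Proof of Lemma 3

Apply backward substitution to the nets, with $\Delta=9K\xi$ and seminorm $\|\cdot\|_{2q}$. Obtain $\hat x$ from $\bar x$ by replacing each net probe with its library approximation. If $x=0$ or $u=v$, set $\hat x=x$. Then $\hat x$ has cost at most $3(2K+1)\le9K$, and $\|\hat x-\bar x\|_{2q}\le27K\xi=C\xi$.

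The element $d_x=e_0\hat x_0+e_1\hat x_1-\hat x$ is a combination of the at most $3m$ atoms from $u$ to $v$, with cost at most $C$. Moreover,
$$d_x=e_0(\hat x_0-\bar x_0)+e_1(\hat x_1-\bar x_1)+(e_0\bar x_0+e_1\bar x_1-\bar x)+(\bar x-\hat x).$$
An edge is an atom, so $\|ez\|_{2q-1}\le\|z\|_{2q}$. Together with (2), this bounds each of the four terms by $C\xi$ in $\|\cdot\|_{2q-1}$. Thus $d_x$ is a defect, and (3) completes the proof. ∎

### Proof of Lemma 4

Let $d_i^+$ be $d_i$ with each atom coefficient replaced by its absolute value. Then $|P^k(d_i)|\le P^k(d_i^+)$. With the convention $0/0=0$, define
$$\mu_{ik}=\frac{P^k(d_i)}{P^k(d_i^+)}\in[-1,1],\qquad\omega_k=w_kP^k(a)\prod_{i=1}^qP^k(d_i^+)\ge0.$$
The $q\times q$ matrix $M_{ij}=\sum_k\omega_k\mu_{ik}\mu_{jk}$ has rank at most $K$. For $i<j$, multiplicativity gives
$$M_{ij}=f\big(a\,d_1^+\cdots d_i\cdots d_j\cdots d_q^+\big),$$
where every defect except the $i$th and $j$th carries a plus. Expand all factors other than $d_i$ into atoms. The chains on either side of $d_i$ have at most $2q-1$ atoms, so
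$$|M_{ij}|\le C^{q-1}\|d_i\|_{2q-1}\le4C^q\xi.$$

Suppose $K+1$ diagonal entries exceeded $4KC^q\xi$. Their principal submatrix would be strictly diagonally dominant, hence nonsingular, contradicting the rank bound. Since $q=K+2$, there are distinct $i,j$ with $M_{ii},M_{jj}\le4KC^q\xi$. By Cauchy–Schwarz,
$$\sum_k\omega_k\prod_{l=1}^q|\mu_{lk}|\le\sum_k\omega_k|\mu_{ik}\mu_{jk}|\le\sqrt{M_{ii}M_{jj}}\le4KC^q\xi.$$
The left side is the quantity in the lemma. ∎

### Proof of Proposition 1

Apply Lemma 3 to $x$, then to each resulting $x_i$, and continue for $q$ rounds. This gives
$$x=y(x)+\sum_ic_i\,x_i\,d_{i1}\cdots d_{iq},\qquad\sum_i|c_i|\le D^q.\tag{4}$$
Here $y(x)$ collects the terms made of a library combination followed by fewer than $q$ defects. It is a combination of $q$-chains of cost at most $\sum_{j<q}D^jC^{j+1}\le G$. Each $x_i$ is a nonzero probe supported on proper initial segments of paths of $x$.

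Lemma 4 does not yet bound the remainder, because $x_i$ need not be a chain. We first show that chains reach every node often enough under each prototype.

Fix $k$. Let $\kappa(u)$ be the maximum of $w_kP^k(a)$ over $q$-chains $a$ from $o$ to $u$. Put
$$\zeta=4KC^q\xi,\qquad\lambda=4GD^q\zeta=16KG^2\xi.$$
By Lemma 4, any $q$ consecutive defects starting at $u$ satisfy
$$\kappa(u)\prod_{j=1}^q|P^k(d_j)|\le\zeta.\tag{5}$$

Classify the nodes in topological order. Let $\nu(u)$ be the maximum of $w_kP^k(x')$ over $(o,u)$-probes $x'$ whose paths visit only heavy nodes before $u$. Call $u$ *heavy* if $\nu(u)\ge\lambda$, and *light* otherwise.

We claim that $\nu(u)\le2G\kappa(u)$ for every heavy $u$. Apply (4) to a probe attaining $\nu(u)$. Each $x_i$ visits only heavy nodes and ends at an earlier heavy node $u'$. By induction, $w_kP^k(x_i)\le\nu(u')\le2G\kappa(u')$. Then (5) gives
$$\nu(u)\le G\kappa(u)+2GD^q\zeta=G\kappa(u)+\lambda/2\le G\kappa(u)+\nu(u)/2,$$
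which proves the claim.

Now let $x'$ be any $(o,u)$-probe, and group its paths by the first light node they visit. The initial segments of a group, up to that node, form a probe of the kind allowed in the definition of $\nu$. Each group therefore contributes less than $\lambda$ to $w_kP^k(x')$. By the claim, the paths with no light node contribute at most $2G\kappa(u)$. Hence
$$w_kP^k(x')\le2G\kappa(u)+n\lambda.$$

Apply this to each $x_i$ in (4). Using (5) and $|P^k(d)|\le C$ for every defect,
$$w_k|P^k(x)-P^k(y(x))|\le D^q(2G\zeta+n\lambda C^q)=\lambda/2+nG\lambda\le32nKG^3\xi\le G^4\xi.\qquad∎$$

### Proof of Lemma 5

The size bound follows from Lemma 1 and statement (b) in the proof of Lemma 2, since $\xi'=G^5\xi\ge\xi$.

By statement (a), every backup has an approximation in $\operatorname{hull}_{1+\alpha/n}\mathcal M(u)$ with signature error at most $7G^5\xi$. An added backup approximates itself. The coefficients are the same for all the given audits.

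Backward substitution yields $\bar x\in\operatorname{hull}_{1+2\alpha}\mathcal M(u)$, because $(1+\alpha/n)^n\le1+2\alpha$. By (2), each local error $d=e_0\bar x_0+e_1\bar x_1-\bar x$ has signature bounded by $21G^5\xi$. It also satisfies $|P^k(d)|\le9$.

Fix one audit, and let $a'$ be any probe from $o$ to the start of $d$. Replacing $a'$ with $y(a')$ and using Proposition 1,
$$|f(a'd)|\le G\cdot21G^5\xi+9KG^4\xi\le22G^6\xi.$$
The second version of (3), with $a'=ax_i$, now gives
$$|f(ax)-f(a\bar x)|\le22DG^6\xi\le G^7\xi.$$
By (1), $\bar x=z+\alpha(z-z')$ for some $z,z'\in\operatorname{conv}\mathcal M(u)$. Finally, $|f(a(z-z'))|\le f(a)$. ∎

### Proof of Theorem 1

If $\gamma>1$, then $Reg\le L\gamma T$ already gives the bound. Assume $\gamma\le1$, and note that $\xi T=T^{2/3}$.

**Concentration.** We use Freedman's (1975) inequality. If martingale differences are bounded in absolute value by $R$ and their conditional variances sum to at most $V$, then some partial sum exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2V+2R\lambda/3))$.

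Let $z_t$ be a predictable combination of experiments with cost at most $W$. Given the past and $k_t$, the variable $h_t(z_t)$ has mean $P^{k_t}(z_t)$, absolute value at most $WE/\gamma$, and second moment at most $W^2E/\gamma$. For each start time $i$, with probability at least $1-2e^{-\iota}$,
$$\Big|\sum_{t=i}^j\big(h_t(z_t)-P^{k_t}(z_t)\big)\Big|\le WT^{2/3}\qquad\text{for all }j\le T.\tag{6}$$

For every $i$, apply (6) to:

- each experiment listed in episode $i$, until its epoch ends;
- $y_t(x)$, for each $x\in\Pi_i$;
- $\sum_xp_t(x)y_t(x)$.

By a Chernoff bound, an experiment is selected in at most $2\gamma T$ episodes, except with probability $e^{-\iota}$. By the choice of $\iota$, all these events hold together with probability at least $1-\delta$. We assume them from now on.

Let $Tw_{t,k}$ count the uses of prototype $k$ before episode $t$ in its epoch. By (6), every audit is $\xi$-accurate, and the passed audit of episode $t$ has weights $w_t$. Lemmas 2 and 5 show that no size bound is exceeded and that there are at most $F+1$ epochs.

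**Bias.** Suppose $k_t$ has appeared $j$ times earlier in the epoch. For $j\ge1$, Proposition 1 bounds $|P^{k_t}(x-y_t(x))|$ by $G^4T^{2/3}/j$, uniformly over $(o,g)$-probes $x$. For $j=0$, it is at most $1+G$. Summing over any one epoch,
$$\sum_t\sup_x|P^{k_t}(x-y_t(x))|\le2KG^4(1+\ln T)T^{2/3}.\tag{7}$$

**Approximating the best policy.** Mark the first episode of each epoch. Mark a later episode $t$ if $w_t$ is at $\ell_\infty$ distance more than $\xi$ from $\operatorname{hull}_{2K+1}$ of the weights of the earlier marked episodes of that epoch. By Lemma 1, each epoch has at most $m$ marks. The marks split the $T$ episodes into at most $(F+1)m$ intervals, each starting at a mark.

Fix one interval $[i,j]$, and let $x^*$ be a best probe in hindsight. Lemma 5, with $a=1_o$, gives $z\in\operatorname{conv}\Pi_i$ such that
$$|\langle w_t,\mathbf P(x^*-z)\rangle|\le2G^7\xi$$
for all $t\le i$ in the epoch. Since $j$ is unmarked or equals $i$, and $\|\mathbf P(x^*-z)\|_\infty\le1$,
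$$|\langle w_j,\mathbf P(x^*-z)\rangle|\le(2K+1)2G^7\xi+K\xi\le8KG^7\xi.$$
The vector $T(w_j-w_i)$ counts the prototypes of episodes $i,\dots,j-1$. Therefore
$$\sum_{t=i}^jP^{k_t}(x^*-z)\le10KG^7T^{2/3}+1.\tag{8}$$

**Exponential weights.** Write $\phi_t(x)=h_t(y_t(x))$. Then $|\eta\phi_t(x)|\le\xi$, and $\phi_t=0$ unless an experiment is selected. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$\ln\sum_xp_t(x)e^{\eta\phi_t(x)}\le\eta\langle p_t,\phi_t\rangle+\xi^2\,\mathbf 1\{\text{an experiment is selected}\}.$$
Every $x\in\Pi_i$ has $p_i(x)\ge1/(TN_\xi)$. The later mixing steps reduce its log-probability by at most $-T\ln(1-1/T)\le2$ in total. Its probability never exceeds one, so
$$\sum_{t=i}^j\big(\phi_t(x)-\langle p_t,\phi_t\rangle\big)\le\frac{\ln(TN_\xi)+2+2\gamma T\xi^2}{\eta}\le11EG\iota T^{2/3}.\tag{9}$$

**Summation.** Use (6) and (7) to replace $\phi_t$ by $P^{k_t}$ in both terms of (9). Average over $x$ with the coefficients of $z$, and add (8). This gives
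$$\sum_{t=i}^j\Big(P^{k_t}(x^*)-\sum_xp_t(x)P^{k_t}(x)\Big)=O\big(KEG^7\iota\,T^{2/3}\big).$$
In episode $t$, the learner reaches $g$ with probability at least $\sum_xp_t(x)P^{k_t}(x)-\gamma$. Summing over the intervals,
$$Reg\le L\gamma T+O\big(L(F+1)mKEG^7\iota\,T^{2/3}\big).$$
Substituting the parameters, with $n\le4|\mathcal S|^2|\mathcal A|$ and $L\le|\mathcal S|$, proves the theorem. ∎

### Proof of Theorem 2

Set $\alpha=\epsilon/(4L)$ and $\xi=\alpha\,(nK\ln(3/\alpha))^{-cK}$. Since $G=(nK\ln(3/\xi))^{O(K)}$, a sufficiently large absolute constant $c$ ensures $G^7\xi\le\alpha$.

Before each audit, estimate every experiment from $\lceil\xi^{-2}\ln(2E(F+1)/\delta)\rceil$ fresh episodes. Stop if a size bound would be exceeded. By Hoeffding's inequality, all estimates in the first $F+1$ audits are $\xi$-accurate with probability at least $1-\delta$. On this event, Lemma 2 shows that one of these audits passes.

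Run the planner on the first passed audit. Output the probe $x\in\mathcal M(o)$ that maximizes $\hat f(y(x))$. By Lemma 5, some member of $\mathcal M(o)$ has success probability within $2\alpha$ of the optimum. Estimation costs at most a further $2G^5\xi\le2\alpha$. The loss in reward is therefore at most $4\alpha L=\epsilon$. Multiplying the number of episodes per experiment by $E(F+1)$ gives the stated bound. ∎

## Appendix C: Mixture Learning Algorithm and Theoretical Guarantee

### Proof of Theorem 3

Take $r\equiv1$, so that every trajectory ends at $g$. There are no choice nodes, so every set of paths with common endpoints is a probe. Set
$$\alpha=\frac\epsilon{25n},\qquad Q=(1+K/\alpha)^K,\qquad\lambda=\alpha/Q.$$
Choose $\xi$ with $G^7\xi\le\alpha\lambda$ and $1/\xi=(nK/\epsilon)^{O(K)}$. Obtain a passed audit as in the proof of Theorem 2, and run the planner with tolerance $\alpha$.

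For a set $a$ of paths from $o$ to $u$ with $f(a)\ge\lambda$, let $f_a(x)=f(ax)/f(a)$ be the conditional law of the remaining path. Proposition 1 estimates the numerator and denominator within $G^5\xi\le\alpha\lambda/4$, and hence the ratio within $\alpha$. For two such sets $a,a'$, Lemma 5 gives
$$\operatorname{TV}(f_a,f_{a'})\le4\alpha+\max_{z\in\mathcal M(u)}|f_a(z)-f_{a'}(z)|.\tag{10}$$

**Construction.** We form *classes* of paths in topological order, starting with $\{1_o\}$. At node $u$, consider the sets $ae$, where $a$ is a class at a predecessor and $e$ is an edge into $u$. Discard those with estimated mass below $2\lambda$. Retained sets have mass at least $\lambda$, and discarded sets have mass at most $3\lambda$.

Process the retained sets one at a time. Assign a set to an existing center if their estimated conditional probabilities agree within $3\alpha$ on all of $\mathcal M(u)$. Otherwise make it a new center. A class is the union of a center and the sets assigned to it.

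Two centers differ by more than $\alpha$ in some true conditional probability. Their posterior distributions over prototypes therefore differ by more than $\alpha/K$ in $\ell_\infty$, so each node has at most $Q$ classes. In particular, every class has a decision diagram of size $O(nQ)$, and the construction takes the stated time.

By (10), the conditional law of a retained set is within $9\alpha$ of that of its center. By convexity, it is within $18\alpha$ of that of its class.

The automaton's states are the classes. From class $a$, it takes edge $e_0$ with the estimated probability $f_a(e_0)$, clipped to $[0,1]$, and otherwise takes $e_1$. After taking edge $e$, it moves to the class $[ae]$ containing $ae$. If $ae$ was discarded, it finishes the path arbitrarily.

**Error.** Let $\operatorname{err}(a)$ be the total variation distance between $f_a$ and the automaton's law from $a$. It is zero at $g$. At any non-sink,
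$$f(a)\operatorname{err}(a)\le\alpha f(a)+\sum_{ae\text{ retained}}f(ae)\big(18\alpha+\operatorname{err}([ae])\big)+\sum_{ae\text{ discarded}}f(ae).$$
Sum over all classes at non-sinks. Each class other than $\{1_o\}$ is the disjoint union of its retained sets, so its error term cancels from the two sides. The classes at each node have total mass at most one, and at most $2nQ$ sets are discarded. Hence
$$\operatorname{err}(\{1_o\})\le19n\alpha+6nQ\lambda=\epsilon.\qquad∎$$
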